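# Inapproximability and Linear Programming Rounding for the Oredango Puzzle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahata, Minamikawa and Okuno proved that the pencil puzzle Oredango is NP-complete and expressed it as a 0-1 integer program. We ask how close to a solution one can get in polynomial time if every integer must be met but monochromatic runs longer than two are tolerated. For every solvable board, rounding the linear relaxation gives runs of length at most 16. For solvable boards without skewers it gives runs of length at most 4, and we prove that reaching 3 is NP-hard. We also show that, unless P = NP, a constant bound requires relaxing the run rule for skewers, rows and columns alike. If the rule for skewers is kept, the best achievable bound for rows and columns is $\Theta(\ell)$ on solvable boards whose skewers have length at most $\ell$.

## 1 Introduction

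Oredango is a pencil puzzle invented by Kanaiboshi and published by Nikoli. A *board* is a rectangular grid with circles in some of its cells. The circles are partitioned into sequences called *skewers*, in which successive circles are adjacent horizontally, vertically or diagonally. A skewer with $k$ circles has *length* $k-1$ and may carry one integer. A board is *without skewers* if all its skewers have length zero.

A *run* is a sequence of consecutive circles of one color in a skewer, row or column, where empty cells are ignored. The player colors each circle black or white subject to four rules:

- **(a)** A skewer carrying an integer has exactly that many black circles.
- **(b)** Every run in a skewer has at most two circles.
- **(c)** Every run in a row has at most two circles.
- **(d)** Every run in a column has at most two circles.

Takahata, Minamikawa and Okuno [1] proved that Oredango is NP- and ASP-complete, and solved published instances through a 0-1 integer program. The Binary Puzzle [2] and Nondango [3], which also forbid runs of three, are NP-complete as well. These results concern exact solutions.

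The closest work on run lengths is by Aloupis et al. [4], who color the elements of several permutations without any prescribed colors or counts. They show that runs of three can always be avoided in two permutations and that deciding this for three is NP-complete. They also obtain a constant-factor approximation from the local lemma. Knuth [5] rounds real numbers with bounded error in the partial sums along two orders. This is impossible in general for three orders [6], and Oredango has three: skewers, rows and columns.

Call a coloring an *$s$-solution* if it satisfies (a) and every run has at most $s$ circles. The solutions of the puzzle are its 2-solutions. We study the following problem for fixed $2\le r\le s$. It does not seem to have been considered before.

> **Oredango $(r,s)$-Approximation Problem**
> **Instance:** A board that is promised to have an $r$-solution.
> **Task:** Find an $s$-solution.

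The theorem of [1] shows that the case $r=s=2$ is hard. Our first result extends hardness to every $s<2r$.

**Theorem 1.1.** *Let $r\ge2$. Among boards without skewers, it is NP-hard to distinguish those having an $r$-solution from those having no $(2r-1)$-solution.*

The second result shows that if any one of the rules (b), (c), (d) is kept, then no constant bound is achievable for the remaining runs.

**Theorem 1.2.** *There is a constant $C$ such that the following hold for every $s\ge2$.*

1. *Among boards whose skewers have length at most $Cs$, it is NP-hard to distinguish solvable boards from those in which every coloring satisfying (a) and (b) has a run longer than $s$ in a row.*
2. *Among boards without skewers, it is NP-hard to distinguish solvable boards from those in which every coloring satisfying (a) and (c) has a run longer than $s$ in a column. The same holds with rows and columns exchanged.*

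Next, we give algorithms.

**Theorem 1.3.** *Let $r\ge2$. Each of the following colorings can be found in polynomial time.*

1. *For any board having an $r$-solution: a $(6r+4)$-solution whose runs in skewers have at most $2r$ circles.*
2. *For a board having an $r$-solution, all of whose skewers have length at most one and are not diagonal: a $2r$-solution.*
3. *For a solvable board whose skewers have length at most $\ell$: a coloring satisfying (a) and (b) whose runs have at most $24(\ell+1)$ circles.*

*In parts 1 and 2, it suffices that the linear relaxation $\mathrm{LP}_r$ of Section 4 is feasible.*

Assume that P ≠ NP. On boards without skewers, the $(r,s)$-problem is then solvable in polynomial time **if and only if $s\ge2r$**. For $r=2$, this says that no efficient method guarantees shorter runs on these boards than rounding the relaxation of the program in [1]. Theorems 1.2(1) and 1.3(3) give the order $\Theta(\ell)$ stated in the abstract. For arbitrary solvable boards, the least achievable $s$ lies between 4 and 16; we do not determine it.

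The algorithms adapt known methods. Part 1 uses iterative rounding in the manner of Beck and Fiala [7] and Király, Lau and Singh [8]. Part 2 combines the grouping of consecutive elements in [4] with flow integrality as in [5].

Throughout, a *clue* is a skewer of length zero with integer 1 or 0, written $\mathsf B$ or $\mathsf W$ after its color. A *blank* circle is a skewer of length zero with no integer.

## 2 Proof of Theorem 1.1

We reduce from 3SAT. Fix $r\ge2$.

### 2.1 Idea of the proof

Only runs of $2r$ circles are forbidden in a $(2r-1)$-solution. One local constraint survives this relaxation: in a row $\mathsf B^{r-1}uv\,\mathsf B^{r-1}$, the circles $u,v$ cannot both be black. Such constraints transmit a color along a path. The difficulty is to make the path branch. We use three gadgets:

- **G1** forbids two chosen circles to be both white.
- **G2** turns one black circle into two white circles.
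- **G3** selects a literal from a clause.

The board consists of *main rows*, in which every circle has its own column, together with copies of G1.

### 2.2 Gadget G1: links

Let $u,v$ be blank circles in main rows, with $u$ to the left of $v$. To *link* them, add a row below all main rows, with blank circles $u',v'$ in the columns of $u,v$. Add clues so that these two columns and the new row read
$$\mathsf W^{r-1}uu'\,\mathsf W^{r-1},\qquad \mathsf W^{r-1}vv'\,\mathsf W^{r-1},\qquad \mathsf B^{r-1}u'v'\,\mathsf B^{r-1}.$$
Each added $\mathsf W$ gets a new row of its own, and each added $\mathsf B$ a new column of its own. No circle will take part in more than one link.

**Lemma 2.1.** *In a $(2r-1)$-solution, linked circles are not both white. Conversely, if $u,v$ are not both white, then $u',v'$ can be colored so that the three displayed sequences have no run longer than $r$.*

*Proof.* If $u,v$ are white, the two columns force $u',v'$ to be black. The new row is then a run of $2r$ circles. For the converse, color $u'$ opposite to $u$ and $v'$ opposite to $v$. ∎

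### 2.3 Gadget G2: splitters

Put $k=4r-1$. A *splitter* is a main row
$$\mathsf B^{g_0}z_1\mathsf B^{g_1}z_2\cdots z_k\mathsf B^{g_k},$$
where the $z_i$ are blank and
$$g_{2j}=r-1-\lfloor j/2\rfloor,\qquad g_{2j+1}=\lfloor j/2\rfloor\qquad(0\le j\le 2r-1).$$
We link $z_i$ with $z_{i+3}$ for each odd $i$ with $3\le i\le k-4$. We also link $z_2$ with $z_{k-2}$. Three blank circles remain unlinked: the *input* $z_4$ and the *outputs* $z_1,z_k$.

**Example 2.2.** For $r=2$, the row is $\mathsf B\,z_1z_2\,\mathsf B\,z_3z_4z_5\,\mathsf B\,z_6z_7\,\mathsf B$. Its links are $z_3z_6$ and $z_2z_5$.

The definition of the $g_i$ gives three properties:

- **P1:** Any two consecutive terms have sum at most $r-1$.
- **P2:** Any four consecutive terms have sum $2r-2$ or $2r-3$.
- **P3:** The sequence begins and ends with $r-1,\,0,\,r-1$.

A splitter is *on* if the $z_i$ of even index are black and the others white. It is *off* if these colors are reversed.

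**Lemma 2.3.** *A splitter that is on or off has no run longer than $r$, and none of its links joins two white circles. In a $(2r-1)$-solution, a splitter with a black input has two white outputs.*

*Proof.* When the $z_i$ alternate in color, white runs have one circle, and black runs have at most $r$ by P1. Each link joins indices of opposite parity. This proves the first assertion.

Now consider a $(2r-1)$-solution. By P2, no three consecutive $z_i$ are black. By P3, each of the pairs $z_1,z_2$ and $z_{k-1},z_k$ contains a white circle. We claim that
$$z_j\text{ or }z_{j+1}\text{ is white}\qquad(j\text{ even},\ 4\le j\le k-1).\tag{1}$$
We already know this for $j=k-1$. If it failed for a smaller $j$, then $z_{j-1}$ and $z_{j+2}$ would both be white. These circles are linked, so this is impossible.

The links and (1) give
$$z_i\text{ white}\ \Longrightarrow\ z_{i+3}\text{ black}\ \Longrightarrow\ z_{i+4}\text{ white}\qquad(i\text{ odd},\ 3\le i\le k-4).\tag{2}$$

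Suppose that $z_4$ is black. Then $z_5$ is white by (1). Since $k-2\equiv1\pmod4$, repeated use of (2) shows that $z_{k-2}$ is white. Its partner $z_2$ is therefore black, so $z_1$ is white.

As $z_2$ and $z_4$ are black, $z_3$ is white. Since $k\equiv3\pmod4$, applying (2) again shows that $z_k$ is white. ∎

### 2.4 Gadget G3 and the polynomial-time reduction

For each clause, add a main row of $2r$ blank circles, labeled cyclically with its three literals. Two labeled circles *clash* if their labels are complementary.

Give a labeled circle $p$ with $d$ clashes a chain of $d$ splitters. Link $p$ to the input of the first splitter, and link the output $z_k$ of each splitter to the input of the next. The $d$ outputs $z_1$ are the *copies* of $p$, one for each clash. Finally, for each clash, link the two corresponding copies. The board has polynomial size and is without skewers.

Suppose that the formula is satisfied by some assignment. In each clause row, choose a residue class modulo 3 labeled with a true literal. Color that class white and the rest of the row black. Turn the splitters of $p$ on if $p$ is white, and off otherwise. Every copy of $p$ then has the color of $p$, and no link joins two white circles. Lemmas 2.1 and 2.3 give an $r$-solution.

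Conversely, take a $(2r-1)$-solution. Every clause row contains a white circle. By the two lemmas, all copies of a white labeled circle are white, so no two white circles clash. Setting their labels to true satisfies the formula. This proves Theorem 1.1. ∎

## 3 Proof of Theorem 1.2

### 3.1 Idea of the proof

Under rule (b), a skewer whose integer is one third of its number of circles is periodic except at two places. It can therefore store one of three values. We interleave two such skewers along a row so that incompatible values produce a long run. For part 2, rows store the values and columns compare them.

Part 1 uses the following problem.

> **Grid Phase Problem**
> **Instance:** An $n\times n$ grid graph in which each edge $pq$ carries at most one condition of the form "$f(p)=\alpha$ iff $f(q)=\beta$".
> **Question:** Does some map $f$ from the nodes to $\{0,1,2\}$ satisfy all conditions?

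**Lemma 3.1.** *The Grid Phase Problem is NP-hard.*

*Proof.* The 1-in-3SAT problem is NP-complete for formulas without negations whose variable–clause incidence graph is planar and cubic [9]. A planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint paths [10]. Take such a drawing, and number the variables of each clause $0,1,2$.

Consider the path from a variable to a clause node $q$ in which it has number $\alpha$. On its last edge $pq$, require $f(p)=0$ iff $f(q)=\alpha$. On each other edge $pp'$, require $f(p)=0$ iff $f(p')=0$.

Read a variable as true when its node has value 0. The conditions then say that the value of each clause node is the number of its unique true variable. ∎

### 3.2 Arrangement of the skewers

**Streets.** Rows and columns whose index is divisible by 3 are *streets*. The cell in column $3x$ and row $3y$ is the *crossing* $(x,y)$. The two cells between neighboring crossings form a *side*.

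The board is a rectangle bounded by streets. Our skewers follow disjoint simple paths in the grid of crossings. Every other cell holds a blank circle unless it is declared empty.

**Phases.** Each of our skewers has $3t$ circles for some $t$, indexed from 0 starting at its left end. It is either *light*, with integer $t$, or *dark*, with integer $2t$.

Under (a) and (b), each triple $3j,3j+1,3j+2$ of a light skewer has exactly one black circle. Write its index as $3j+\varphi_j$, and call $\varphi_j$ the *phase* of these three circles. Rule (b) gives $\varphi_{j+1}\le\varphi_j$. Thus the phase never increases, and it changes at most twice. Conversely, a constant phase satisfies (a) and (b).

The same statements hold for a dark skewer, whose phase $\psi$ records the position of the white circle.

**Detours.** Each skewer runs from left to right along a horizontal street, with detours. A *finger of depth $d$* replaces one side by $d$ vertical steps between crossings, one step to the right, and $d$ steps back. A *bump* is a finger of depth 1 in which one of the two far corners is left empty and bypassed diagonally.

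Without bumps, all crossings on a skewer have the same index modulo 3. A bump lowers this residue by one for all later crossings. Hence at most two bumps produce any desired residue.

**Tests.** A *site* consists of $8s+10$ consecutive vertical streets. Suppose that a light and a dark skewer pass through a site, four streets apart. We *test* the condition "$\varphi=\alpha$ iff $\psi=\beta$" as follows. All detours point toward the other skewer, and none uses the first or last street of the site.

Four streets at the start are reserved for bumps, which give the crossings of the light skewer residue $\alpha$ and those of the dark skewer residue $\beta$. In the next $8s$ streets, the skewers take turns making fingers of depth 3, as in Figure 1. Four further streets are reserved for bumps at the end.

The street midway between the skewers meets the fingers in $8s$ consecutive crossings. We leave the sides between them empty and call these circles the *test segment*.

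```
o---o---o   o---o---o---o   o     light skewer
        |   |           |   |
o---o   o   o   o---o   o   o
|   |   |   |   |   |   |   |
D   D   L   L   D   D   L   L     test segment
|   |   |   |   |   |   |   |
o   o   o---o   o   o   o---o
|   |           |   |
o   o---o---o---o   o---o---o     dark skewer
```

*Figure 1. Part of a test. Only crossings are drawn.*

A light and a dark circle of the test segment have different colors exactly when their phases satisfy the tested condition.

**Lemma 3.2.** *Consider a coloring satisfying (a) and (b). If the two phases are constant and satisfy the condition, the test segment has no run longer than two. If the segment has no run longer than $s$, it contains a light circle and a dark circle whose phases satisfy the condition.*

*Proof.* In the first case, the segment consists of pairs of alternating colors.

In the second case, its $8s$ circles include at least seven consecutive pairs of different colors. The two circles from one finger have equal indices modulo 3, so they differ only if the phase changes within that finger. This happens in at most four fingers altogether. Hence some light circle and some dark circle differ. ∎

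### 3.3 Polynomial-time reduction for part 1

Divide the vertical streets into consecutive sites. Coordinates are understood up to translation.

Give each grid node $(a,b)$ a light skewer on street $y=8(a-b)$ and a dark skewer on street $y=8(a-b)+4$. Both extend over the twelve sites $6(a+b)+1,\dots,6(a+b)+12$. The intended phases are $\varphi=f(a,b)$ and $\psi=2-f(a,b)$. Numbering these twelve sites from 1 to 12, we install the following tests.

- In sites 1 and 11, test "$\varphi=0$ iff $\psi=2$" between the node's own skewers.
- In sites 2 and 12, test "$\varphi=2$ iff $\psi=0$" between the same skewers.
- In site 9, test the condition on the edge to $(a+1,b)$, if there is one. Use the dark skewer of $(a,b)$ and the light skewer of that neighbor.
- In site 10, test the condition on the edge to $(a,b+1)$, if there is one. Use the light skewer of $(a,b)$ and the dark skewer of that neighbor.

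For a dark skewer, the statement $f=\alpha$ is translated as $\psi=2-\alpha$. The last two tests lie in sites 3 and 4 of the respective neighbors. Thus each skewer takes part in at most one test per site, and the paths are disjoint.

At the end of each skewer, use at most two bumps to make its number of circles divisible by 3. Every skewer has length at most $Cs$ for an absolute constant $C$, and the board has $O(n^2s)$ cells.

**From a coloring to a map.** Suppose that a coloring satisfies (a) and (b) and has no row run longer than $s$. Along the skewers of a node, the statement "$\varphi=0$" can change only from false to true. The statement "$\psi=2$" can change only from true to false.

By Lemma 3.2, these statements agree at some pair of circles in site 1 and again in site 11. They are therefore constant and equal throughout sites 3 to 10. The same argument applies to "$\varphi=2$" and "$\psi=0$". Hence $\varphi$ is constant on those sites and $\psi=2-\varphi$. Define $f(a,b)=\varphi$. By Lemma 3.2, the remaining tests show that $f$ satisfies every condition.

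**From a map to a solution.** Suppose that $f$ satisfies all conditions. Give every skewer its intended constant phase, so that (a) and (b) hold.

Color a cell $(i,j)$ outside the streets black exactly when $i\equiv j\pmod3$. A row or column that is not a street then consists of identical bichromatic pairs, separated by at most one circle. It has no run of three, whatever colors the streets receive.

Color all blank crossings black. The sides holding blank circles cut each street into pieces. Each piece is a single circle, a test segment, or a sequence of consecutive circles of one skewer. No piece has a run of three.

Finally, color each circle of a blank side opposite to the nearest circle of the piece next to it. No run then leaves a piece, and a side has only two circles. Rules (c) and (d) hold, which proves part 1. ∎

### 3.4 Polynomial-time reduction for part 2

It is NP-complete to decide whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge [11]. Take such a hypergraph with $n$ vertices, none isolated, and $m$ edges. Put $q=2ms$.

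Create a row for each pair $(j,v)$, where $1\le j\le q$ and $v$ is a vertex, and order these rows lexicographically. For each edge $e$ and each $s$-element set $J\subseteq\{1,\dots,q\}$, create a *test column* with blank circles exactly in the rows of $J\times e$. Call this list of columns a *round*, and place $qn+1$ rounds side by side.

Between any two successive test circles $u,u'$ of a row, insert three circles so that the row reads $u\,\mathsf B\,y\,\mathsf W\,u'$ there. The circle $y$ is blank, and each inserted circle has its own column. For fixed $s$, the board has polynomial size.

Given a proper coloring of the hypergraph, give the test circles in row $(j,v)$ the color of $v$, and give the circles $y$ in that row the opposite color. The row then follows the periodic pattern black, black, white, white. Each test column repeats the three colors of an edge, which are not all equal. This is a solution.

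Now suppose that the hypergraph has no proper coloring, and consider a coloring of the board satisfying (a) and (c). If $u$ is black, then $y$ is white and $u'$ is black. The test circles of each row therefore change color at most once. As there are $qn$ rows, in some round no row changes color.

In that round, each $j$ defines a coloring of the vertices, and this coloring has a monochromatic edge. Among the $2ms$ indices, some $s$ share both the edge and its color. The corresponding test column is a run of $3s$ circles.

Transposing the board exchanges rows and columns, so Theorem 1.2 is proved. ∎

## 4 Rounding the 0-1 Integer Programming Formulation

We now prove Theorem 1.3. Give each circle $v$ a variable $x_v\in[0,1]$, with 1 meaning black, and write $x(A)=\sum_{v\in A}x_v$. The program $\mathrm{LP}_r$ has the constraints
$$x(S)=a_S\quad\text{for each skewer }S\text{ with integer }a_S,\tag{3}$$
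$$1\le x(P)\le r\quad\text{for each set }P\text{ of }r+1\text{ consecutive circles in a skewer, row or column.}\tag{4}$$
Every $r$-solution is feasible, and $\mathrm{LP}_2$ is the linear relaxation of the formulation in [1].

To *cut* a sequence into parts of size $b$ means to take consecutive parts of that size from one end, leaving fewer than $b$ circles over. If every part contains both colors, no run has more than $2b-2$ circles.

**Arbitrary boards (part 1).** Cut each skewer into *packets* of size $r+1$. Cut each row and column into *blocks* of size $3(r+1)$. It suffices to satisfy (3) while giving every packet and block both colors.

We maintain a partial coloring, initially empty. A block is *open* if it does not yet contain both colors. Let $Q$ be the set of vectors with entries in $[0,1]$ that agree with the partial coloring and satisfy (3), constraint (4) for the packets, and
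$$3\le x(A)\le 3r\quad\text{for every open block }A.\tag{5}$$
Initially $Q$ contains every feasible point of $\mathrm{LP}_r$.

Let $F\ne\emptyset$ be the set of uncolored circles. We claim that every vertex $x$ of $Q$ has an integral coordinate in $F$. Suppose instead that $0<x_v<1$ for all $v\in F$.

Every open block $A$ then contains at least four circles of $F$. If $A$ has no black circle, this follows from $x(A)\ge3$. If it has no white circle, it follows from $|A|-x(A)\ge3$. Thus there are at most $|F|/4$ open blocks in rows and at most $|F|/4$ in columns.

Call a packet $P$ a *group* if $x(P)$ is an integer. For each skewer carrying an integer, form one more group from its circles outside these packets. The groups are disjoint and have integral sums. Each group meeting $F$ therefore contains at least two circles of $F$, so at most $|F|/2$ groups meet $F$.

Consider vectors $d$ supported on $F$ whose sum is zero on every open block and every group. These are at most $|F|$ nontrivial equations. If there are exactly $|F|$, then the open row blocks partition $F$, and so do the open column blocks. The equations are then dependent. In either case they have a solution $d\ne0$.

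For small $\varepsilon>0$, both $x+\varepsilon d$ and $x-\varepsilon d$ lie in $Q$, since every other packet inequality is strict at $x$. This contradicts the choice of $x$ and proves the claim.

The algorithm repeatedly computes a vertex of $Q$ and colors the circles whose coordinates are integral. That vertex belongs to the updated polytope, so $Q$ stays nonempty. Each round colors a new circle and solves a linear program of polynomial size. At the end, (3), (4) and (5) give the required coloring.

**Short skewers that are not diagonal (part 2).** Call a skewer of length one with integer 1 a *domino*. Every other integer determines the colors on its skewer, and we fix those variables.

The horizontal dominoes divide the rest of each row into segments. In each segment of more than $r$ circles, place as many consecutive packets of size $r+1$ as possible, leaving at most $\lceil r/2\rceil$ circles at either end. Do the same in the columns, using the vertical dominoes.

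Keep (3) for the dominoes and (4) for the packets. Each variable now occurs in at most one set from the rows and at most one from the columns. The constraint matrix is therefore a submatrix of the incidence matrix of a bipartite multigraph, and it is totally unimodular [12]. The system is feasible and its bounds are integers, so we can find an integral solution in polynomial time.

No run contains a whole packet or domino. Its length is thus at most
$$\max\{\,2r,\ \ r+\lceil r/2\rceil+1,\ \ r+2\,\}=2r.$$
The three terms cover a run between two packets, between a packet and a domino, and between two dominoes. A run at the end of a row or column obeys the same bounds.

**Keeping rule (b) (part 3).** Call a color *possible* for a circle if it occurs there in some coloring of that circle's skewer satisfying (a) and (b). Dynamic programming along the skewer decides this and supplies such a coloring.

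Cut each row and column into blocks of size $12(\ell+1)$. A *demand* is a block together with a color. Join a demand to a skewer by one edge for each circle of the block that lies on the skewer and for which the color is possible.

Since the board is solvable, each of the $4(\ell+1)$ consecutive triples partitioning the block contributes an edge. Every demand therefore has degree at least $4(\ell+1)$. Each circle contributes to at most four demands, so every skewer has degree at most $4(\ell+1)$. By Hall's theorem, the demands can be matched to distinct skewers.

Color each matched skewer so that it satisfies (a) and (b) and meets its demand. Color the remaining skewers in any way satisfying (a) and (b). Every block now contains both colors, so no run exceeds $24(\ell+1)-2$ circles. This completes the proof of Theorem 1.3. ∎
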